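# Critical Kernel Decay for Accurate Score Matching Kalman Filtering Under Observation Noise Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion score matching Kalman filter of Reimann and Reich limits the influence of an observation through a weight that decays with the innovation. We determine how fast this weight may decay. Call a filter *accurate* under a noise law if its cumulative truncated squared forecast error is at most a constant times the information gain, uniformly over linear Gaussian systems and horizons. Suppose that the variance of $r$ components of the Gaussian observation noise is inflated by a factor $\lambda$, independently at each time with probability $\varepsilon$. The regular Kalman filter is accurate under all such laws.

For inverse multi-quadratic weights of decay order $\beta\in(0,2]$ we prove a trichotomy. If $\beta\le r/2$, the filter is accurate for all $\varepsilon$ and $\lambda$. If $r/2<\beta<r$, it is accurate for all $\lambda$ when $\varepsilon$ is small, but not when $\varepsilon$ is close to one. If $\beta\ge r$, it is inaccurate for every $\varepsilon>0$ once $\lambda$ is large.

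The lower bounds extend to general smooth even kernels. In particular, for every $\varepsilon>0$ and large $\lambda$, each such kernel that is radially non-increasing and has bounded influence incurs error $n^{1-\delta}$ on some time-varying scalar system on which the Kalman filter incurs $O(\log n)$. The kernel proposed by Reimann and Reich is accurate under all isotropic contaminations of the above form if and only if the observation dimension is at least four.

## 1 Introduction

Generalised Bayesian inference provides Kalman filter variants that keep a closed-form update while discounting surprising observations. The weighted observation likelihood filter (WoLF) [9] rescales the observation precision by a function of the innovation. The diffusion score matching Kalman filter (DSM KF) of Reimann and Reich [15], which builds on [1, 4], also shifts the observation. A closely related recursion is used for Gaussian process regression in [11].

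For the DSM KF, [15] proves that a single observation has bounded influence, and that the covariance is stochastically bounded if the innovations are. It leaves the filter error open and argues heuristically that robustness has to be traded against stability. We show that bounded influence cannot in general be combined with a guarantee of Kalman-order accuracy, even under independent, centred Gaussian outliers. We also find the exact kernel decay at which such a guarantee becomes possible.

Existing error bounds concern other settings. Filters with a prescribed gain are analysed in [7, 12], whereas the effects studied here come from the dependence of the gain on past weights. The bound for weighted particle filters in [14] assumes a well-specified likelihood and a mixing signal. The estimator in [5] withstands adversarial outliers for uniformly stable dynamics, but is based on convex programming. We are not aware of earlier upper or lower bounds comparing the error of the DSM KF with that of the Kalman filter.

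Two classical ideas enter the proofs. The first is that one half of the nominal gain is critical. In control this is the gain margin of Kalman [10], see [16] for estimators. In recursive estimation it is the condition for root-$n$ convergence of Chung [6] and Titterington [18]. The second is to control Bayesian prediction by a log-determinant [17], which we combine with the variational bound on mutual information [3]. The new results are the accuracy guarantee for all linear Gaussian systems, the two critical exponents, and the failure under arbitrarily rare contamination.

**Structure and contributions.** Section 2 defines the filter and the notion of accuracy. Section 3 introduces the *margin* of the analysis step and determines its sign for slowly and rapidly decaying kernels. Section 4 proves that a positive margin implies accuracy, for power kernels and Gaussian mixture noise, with no stability or observability assumption. Section 5 contains two lower bounds for general kernels. Under underestimated noise, long-run coverage tends to zero along a family of time-invariant systems. Under rare contamination, the error grows almost linearly on a time-varying system with logarithmic information gain. Section 6 derives the trichotomy and the exact tolerable variance factor for isotropic Gaussian noise. Section 7 discusses scope and related filters.

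## 2 Setup and motivation

We write $d$ for the observation dimension, $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_i$ for the unit vectors, and $n(\cdot\,;m,P)$ for the Gaussian density. Observations are whitened, so the assumed noise covariance is $R_n=\mathbf I$.

**Assumption 1.LGSS (Linear Gaussian signal).** Let $X_0\sim\mathcal N(m^a_0,P^a_0)$ and
$$X_n=A_nX_{n-1}+Q_n^{1/2}W_n,\qquad Y_n=H_nX_n+V_n .$$
The coefficients are deterministic, $P_0^a$ and $Q_n$ are positive semi-definite, and the state dimension is arbitrary. The $W_n$ are standard Gaussian, the $V_n$ have a common law $\pi$ on $\mathbb R^d$, and all these variables and $X_0$ are independent. The filter knows the system but assumes $\pi=\mathcal N(0,\mathbf I)$.

**Assumption 2.N (True observation noise).** $\pi$ is the law of $V=C^{1/2}Z$, where $Z$ is standard Gaussian and $C$ is an independent random positive definite matrix with $\mathbb E\|C\|+\mathbb E\|C^{-1}\|<\infty$.

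The main example is contamination of $r\in\{1,\dots,d\}$ components with frequency $\varepsilon\in[0,1]$ and degree $\lambda\ge1$,
$$\pi_{\varepsilon,\lambda,r}=(1-\varepsilon)\,\mathcal N(0,\mathbf I)+\varepsilon\,\mathcal N(0,C_\lambda),\qquad C_\lambda=\operatorname{diag}(\lambda\mathbf I_r,\mathbf I_{d-r}).$$
The isotropic case $r=d$ is the noise used in the experiments of [15].

**Assumption 3.τ (Weight kernel).** The function $\tau:\mathbb R^d\to(0,2]$ is even and continuously differentiable with bounded gradient.

In the notation of [15], $\tau=2k^2$. For $\nu\in\mathbb R^d$ and positive semi-definite $S$, set
$$\tau(\nu;S)=\tau\big((\mathbf I+S)^{-1/2}\nu\big),\qquad \psi(\nu;S)=\tau(\nu;S)\,\nu-\nabla_\nu\tau(\nu;S).$$
The DSM KF [15, Proposition 3.1 and Corollary 4.1] has the usual forecast step $m_j^f=A_jm^a_{j-1}$, $P_j^f=A_jP^a_{j-1}A_j^\top+Q_j$. Put
$$\nu_j=Y_j-H_jm^f_j,\quad S_j=H_jP_j^fH_j^\top,\quad \tau_j=\tau(\nu_j;S_j),\quad \psi_j=\psi(\nu_j;S_j).$$
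The analysis step is
$$P^a_j=P^f_j-P^f_jH_j^\top(\tau_j^{-1}\mathbf I+S_j)^{-1}H_jP_j^f,\qquad m^a_j=m^f_j+P^a_jH_j^\top\psi_j .\tag{1}$$
This is the regular Kalman update with observation covariance $\tau_j^{-1}\mathbf I$ and shifted innovation $\tilde\nu_j=\psi_j/\tau_j$. The choice $\tau\equiv1$ gives the regular Kalman filter.

We say that $\tau$ has *bounded influence* if $\|z\|\tau(z)$ is bounded, or equivalently if $\psi(\cdot\,;0)$ is bounded. Assumption 4.$k$ of [15] asks for more, namely that $\|z\|^2\tau(z)$ is bounded. Our positive results concern the *power kernels*
$$\tau^{(\beta)}(z)=2\left(1+\frac{\|z\|^2}{q^2}\right)^{-\beta/2},\qquad 0<\beta\le2,\quad q>0 .$$
They have bounded influence exactly when $\beta\ge1$. The inverse multi-quadratic (IMQ) kernel of [15] is $\tau^{(2)}$, with default tuning $q^2=d$.

Let $u_j=H_j(X_j-m_j^f)$ be the forecast error in observation space, so that $\nu_j=u_j+V_j$. Let $K_n$ be the covariance matrix of $(H_1X_1,\dots,H_nX_n)$. The cumulative error and the information gain are
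$$L_n=\sum_{j=1}^n\mathbb E\min(1,\|u_j\|^2),\qquad \mathcal I_n=\log\det(\mathbf I+K_n).$$
The information gain depends only on the system. With $S_j^{\rm KF}$ the matrices $S_j$ of the regular Kalman filter, $\mathcal I_n=\sum_{j\le n}\log\det(\mathbf I+S_j^{\rm KF})$.

**Definition 2.1 (Accuracy).** The filter is *accurate under $\pi$* if there is $c<\infty$ such that $L_n\le c\,\mathcal I_n$ for every $n$ and every system in Assumption 1.LGSS with noise law $\pi$.

The constant may depend on the kernel and on $\pi$. The regular Kalman filter is accurate under every law in Assumption 2.N. Indeed, its error is linear in the noise variables, so $\mathbb E\|u_j\|^2\le b\operatorname{tr}S^{\rm KF}_j$ with $b=\max(1,\|\mathbb EC\|)$, and hence $L_n\le b\,\mathcal I_n/\log2$.

The benchmark $\mathcal I_n$ is also of the right order. Under $\pi_{\varepsilon,\lambda,r}$ the data are well-specified observations plus independent noise. By Anderson's inequality [2], no filter then improves on the Kalman filter with well-specified data. The error of that filter is at least of order $\mathcal I_n$ whenever the $S_j^{\rm KF}$ are bounded.

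## 3 The margin of the analysis step

Dropping the time index and assuming $P^f$ invertible, (1) gives
$$\|X-m^f\|^2_{(P^f)^{-1}}-\|X-m^a\|^2_{(P^a)^{-1}}=2u^\top\psi-\tau\|u\|^2-\psi^\top HP^aH^\top\psi .$$
The last term is negligible when the covariance is small. The first two terms compare the correction of the mean with the gain in reported precision. For $V\sim\pi$ we therefore define
$$T(u)=\mathbb E\,\tau(u+V),\qquad\Psi(u)=\mathbb E\,\psi(u+V;0),\qquad \mathcal M(u)=2u^\top\Psi(u)-T(u)\|u\|^2 .$$
We call $\mathcal M$ the *margin*. It is linear in $\pi$. We say that it is *positive* if
$$\inf_{0<\|u\|\le U}\frac{\mathcal M(u)}{\|u\|^2}>0\qquad\text{for every }U<\infty .$$

### 3.1 Slowly decaying kernels

The Gamma integral gives, with a constant $\omega_0>0$,
$$\tau^{(\beta)}(z)=\int_0^\infty e^{-t\|z\|^2/2}\,\omega(t)\,dt,\qquad \omega(t)=\omega_0\,t^{\beta/2-1}e^{-q^2t/2}.$$
Thus $\psi(z;0)=\int_0^\infty(1+t)\,z\,e^{-t\|z\|^2/2}\omega(t)\,dt$. For $V\sim\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$,
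$$\phi_u(t):=\mathbb E\,e^{-t\|u+V\|^2/2}=\prod_{i=1}^d(1+\lambda_it)^{-1/2}\exp\left(-\frac{tu_i^2}{2(1+\lambda_it)}\right),$$
and $\mathbb E[(u_i+V_i)e^{-t\|u+V\|^2/2}]=u_i\phi_u(t)/(1+\lambda_it)$. Hence $T(u)=\int_0^\infty\phi_u\,\omega\,dt$ and
$$\mathcal M(u)=\sum_{i=1}^du_i^2\int_0^\infty\frac{1+2t-\lambda_it}{1+\lambda_it}\,\phi_u(t)\,\omega(t)\,dt .\tag{2}$$
Since the kernel is radial, (2) holds for any Gaussian noise in an eigenbasis of its covariance.

**Proposition 3.1 (Positive margin of power kernels).** *Under Assumption 2.N, the margin of $\tau^{(\beta)}$ is positive in each of the following cases.*

1. *Almost surely $\|C\|\le2$.*
2. *Almost surely the largest eigenvalue of $C$ has multiplicity at least $2\beta$. This is no restriction if $\beta\le\frac12$.*
3. *$\pi=\pi_{\varepsilon,\lambda,r}$ with $\beta<r$ and $\varepsilon<\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(\beta,q,r,d)>0$ does not depend on $\lambda$.*

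*Proof.* In the first two cases we condition on $C$. It suffices to bound each integral in (2) from below by a positive function of $C$, uniformly in $\|u\|\le U$. Note that
$$\phi_u(t)\ge(1+\|C\|t)^{-d/2}e^{-tU^2/2}.\tag{3}$$
In case 1, the numerator in (2) is at least one, and (3) gives the claim.

In case 2, split the numerator into $2t$ and $1-\lambda_it$. By (3), the first part contributes a positive amount as required. For the second part set
$$f(t)=t^{\beta/2}(1+\lambda_it)^{-\beta},\qquad \chi(t)=(1+\lambda_it)^{\beta}\phi_u(t)e^{-q^2t/2}.$$
Since $f'(t)=\frac\beta2t^{\beta/2-1}(1+\lambda_it)^{-\beta-1}(1-\lambda_it)$, the second part equals $\frac{2\omega_0}{\beta}\int_0^\infty f'\chi\,dt$.

The product $\phi_u$ contains the factor $(1+\|C\|t)^{-m/2}$ with $m\ge2\beta$, and all its other factors are non-increasing. As $(1+\lambda_it)/(1+\|C\|t)$ is non-increasing, so is $\chi$. Moreover $f(0)=f(\infty)=0$, and $f'$ changes sign once, from positive to negative, at $1/\lambda_i$. Therefore
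$$\int_0^\infty f'\chi\,dt=\int_0^\infty f'(t)\,\big[\chi(t)-\chi(1/\lambda_i)\big]\,dt\ge0 .$$

In case 3, let $T_\lambda$ and $\mathcal M_\lambda$ refer to the noise $\mathcal N(0,C_\lambda)$. By (2),
$$\mathcal M_1(u)=T_1(u)\|u\|^2,\qquad \mathcal M_\lambda(u)\ge-T_\lambda(u)\|u\|^2 .$$
The inequality $e^{-x/2}\le(1+x/r)^{-r/2}$ for $x\ge0$ yields
$$\phi_u(t)\le(1+\lambda t)^{-r/2}\exp\left(-\frac{t\|u\|^2}{2(1+\lambda t)}\right)\le\left(1+\frac{t\|u\|^2}{r}\right)^{-r/2}.$$
As $\beta<r$, integration against $\omega_0t^{\beta/2-1}$ gives $T_\lambda(u)\le\min(2,c\|u\|^{-\beta})$ with $c$ independent of $\lambda$. By Jensen's inequality, $T_1(u)\ge2\big(1+(\|u\|^2+d)/q^2\big)^{-\beta/2}$. Hence $T_\lambda\le c'T_1$ with $c'$ independent of $\lambda$, and
$$\mathcal M(u)\ge(1-\varepsilon-\varepsilon c')\,T_1(u)\|u\|^2 .$$
Take $\varepsilon_0=1/(1+c')$. ∎

### 3.2 Rapidly decaying kernels

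Now let $\tau$ be any kernel in Assumption 3.τ and let $\pi=\pi_{\varepsilon,\lambda,r}$. Then $T$ and $\Psi$ are smooth, and $\Psi(0)=0$ by symmetry. Define the *local margins*
$$\mu_i=2\,\partial_i\Psi_i(0)-T(0)=\lim_{x\to0}x^{-2}\mathcal M(x\mathbf e_i).$$
The next result shows that no other shape of kernel improves on the exponent in case 2 above.

**Proposition 3.2 (Fast decay forces a negative margin).** *Let $\tau$ satisfy Assumption 3.τ and $\|z\|^{r/2}\tau(z)\to0$ as $\|z\|\to\infty$. Then there are $\lambda>1$, $\varepsilon_1<1$ and $i\le r$ such that $\mu_i<0$ under $\pi_{\varepsilon,\lambda,r}$ for all $\varepsilon\in[\varepsilon_1,1]$.*

*Proof.* Since $\mu_i$ is affine in $\varepsilon$, it suffices to treat $\varepsilon=1$. For $i\le r$, Gaussian integration by parts gives $\mathbb E[V_i\tau(u+V)]=\lambda\,\partial_iT(u)$. Hence
$$\Psi_i(u)=u_iT(u)+(\lambda-1)\,\partial_iT(u),\qquad \mu_i=T(0)+2(\lambda-1)\,\partial_i^2T(0).$$
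Write $\vartheta(\lambda)=T(0)$. The heat equation gives $\vartheta'(\lambda)=\frac12\sum_{i\le r}\partial_i^2T(0)$, so
$$\sum_{i\le r}\mu_i=r\vartheta+4(\lambda-1)\vartheta'=4(\lambda-1)^{1-r/4}\frac{d}{d\lambda}\Big[(\lambda-1)^{r/4}\vartheta(\lambda)\Big].$$

Let $V=C_\lambda^{1/2}Z$ and let $Z'$ consist of the first $r$ entries of $Z$. Then
$$\lambda^{r/4}\tau(V)\le\|V\|^{r/2}\tau(V)\,\|Z'\|^{-r/2},\qquad \mathbb E\|Z'\|^{-r/2}<\infty .$$
By dominated convergence, $\lambda^{r/4}\vartheta(\lambda)\to0$ as $\lambda\to\infty$. The positive function $(\lambda-1)^{r/4}\vartheta(\lambda)$ therefore has a negative derivative at some $\lambda>1$. At that point some $\mu_i$ with $i\le r$ is negative. ∎

## 4 Accuracy of the DSM Kalman filter

The margin describes one step with vanishing covariance. For power kernels, its positivity controls the filter on every system.

**Theorem 4.1 (Positive margin implies accuracy).** *Let $\pi$ satisfy Assumption 2.N, and let $\tau=\tau^{(\beta)}$ with $0<\beta\le2$ and $q>0$. If the margin is positive, then the DSM KF is accurate under $\pi$.*

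We first treat a single step with arbitrary covariance. For $u\in\mathbb R^d$, positive semi-definite $S$ and $V\sim\pi$, write $\nu=u+V$, $\tau=\tau(\nu;S)$, $\tilde\nu=\psi(\nu;S)/\tau$, and
$$D=\tilde\nu^\top(\tau^{-1}\mathbf I+S)^{-1}\tilde\nu-\tau\|\tilde\nu-u\|^2,\qquad G=\log\det(\mathbf I+\tau S)\ge0 .$$

**Lemma 4.2 (One-step inequality).** *Under the assumptions of Theorem 4.1 there are $c_0>0$ and $B\ge1$ such that, for all $u$ and $S$,*
$$\mathbb E[D+BG]\ge c_0\min(1,\|u\|^2).$$

*Proof.* With $\Sigma=\mathbf I+S$ and $\Theta=\nu^\top\Sigma^{-1}\nu$, we have
$$\tilde\nu=\Big(\mathbf I+\frac{\beta}{q^2+\Theta}\,\Sigma^{-1}\Big)\nu .\tag{4}$$
Thus $\|\tilde\nu\|\ge\|\nu\|$. Since $\|\Sigma^{-1}\nu\|^2\le\Theta$, also $\|\tilde\nu-\nu\|\le1/q$. In particular,
$$D\ge-2(\|V\|+1/q)^2 .\tag{5}$$
From $\Theta\le\|\nu\|^2$ and $\beta\le2$ we get $\tau\|\nu\|^2/4\ge c_1:=q^2/(2+2q^2)$ whenever $\|\nu\|\ge1$. Choose $a\ge1$ with
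$$\mathbb P(\|V\|\le a)\ge\tfrac12,\qquad \mathbb E\big[2(\|V\|+1/q)^2\,\mathbf 1\{\|V\|>a\}\big]\le c_1/4,$$
and set $a'=a+1/q$ and $U=a+2a'$.

*Large errors.* Let $\|u\|\ge U$. On the event $\|V\|\le a$ we have $\|\nu\|\ge2a'$ and $\|\tilde\nu-u\|\le a'$. If $\tau\|S\|\le1$, then
$$D\ge\tfrac12\tau\|\nu\|^2-\tau a'^2\ge\tfrac14\tau\|\nu\|^2\ge c_1 .$$
Otherwise $G\ge\log2$, and $D+BG\ge c_1$ provided $B\log2\ge c_1+2a'^2$. Using (5) on the complementary event gives $\mathbb E[D+BG]\ge c_1/4$.

*Small errors.* Let $\|u\|\le U$. On the event $\|V\|\le a$, the weight $\tau$ is bounded below by a positive constant. Hence $\mathbb EG\ge c_2\min(1,\|S\|)$ for some $c_2>0$. We claim that, for some $c_3<\infty$,
$$\mathbb ED\ge\mathcal M(u)-c_3\min(1,\|S\|).\tag{6}$$
For $\|S\|\ge1$ this follows from (5), because $\mathcal M$ is bounded on the ball $\|u\|\le U$. For $\|S\|\le1$, the inequality $(\tau^{-1}\mathbf I+S)^{-1}\succeq\tau\mathbf I-\tau^2S$ gives
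$$D\ge2u^\top\psi(\nu;S)-\tau(\nu;S)\|u\|^2-\|S\|\,\|\psi(\nu;S)\|^2 .$$
Here $\|\psi(\nu;S)\|\le2(\|\nu\|+1/q)$. Moreover,
$$1\le\frac{q^2+\|\nu\|^2}{q^2+\Theta}\le1+\|S\|,\qquad\|\Sigma^{-1}-\mathbf I\|\le\|S\| .$$
So each of the bounded factors $\tau(\nu;S)$, $(q^2+\Theta)^{-1}$ and $\Sigma^{-1}$ differs from its value at $S=0$ by $O(\|S\|)$, uniformly in $\nu$. By (4), $\|\psi(\nu;S)-\psi(\nu;0)\|=O(\|S\|\|\nu\|)$. Taking expectations proves (6).

If $B\ge c_3/c_2$, we conclude that $\mathbb E[D+BG]\ge\mathcal M(u)$ for $\|u\|\le U$. Positivity of the margin completes the proof. ∎

*Proof of Theorem 4.1.* Let $F=(H_1X_1,\dots,H_nX_n)$, with Gaussian law $\mathbb P_F$. Let $D_j,G_j$ be the quantities above at time $j$.

Fix the data $y=y_{1:n}$. They determine $\tau_j$ and $\tilde y_j=H_jm_j^f+\tilde\nu_j$. By (1), the DSM KF coincides with the regular Kalman filter for the values $\tilde y_j$ and the fixed covariances $\tau_j^{-1}\mathbf I$. The prediction error decomposition for this auxiliary model has two consequences. First,
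$$\rho(f,y)=\prod_{j=1}^n\frac{n(\tilde y_j;\,f_j,\,\tau_j^{-1}\mathbf I)}{n(\tilde y_j;\,H_jm^f_j,\,\tau_j^{-1}\mathbf I+S_j)}$$
satisfies $\int\rho(f,y)\,\mathbb P_F(df)=1$ for every $y$. Second, with $\mathcal T=\operatorname{diag}(\tau_j\mathbf I)\preceq2\mathbf I$,
$$\sum_{j\le n}G_j=\log\det\big(\mathbf I+K_n^{1/2}\mathcal TK_n^{1/2}\big)\le\log\det(\mathbf I+2K_n)\le2\,\mathcal I_n .\tag{7}$$
By inspection, $2\log\rho(F,Y)=\sum_{j\le n}(D_j+G_j)$. The negative part of this sum is integrable by (5).

Write $V_j=C_j^{1/2}Z_j$ and $\mathbf C=\operatorname{diag}(C_j)$. Let $\rho^*$ be the density with respect to $\mathbb P_F$ of the true conditional law of $F$ given $(Y,\mathbf C)$, evaluated at $F$. Conditioning on $(Y,\mathbf C)$ shows that $\mathbb E[\rho(F,Y)/\rho^*]=1$. By Jensen's inequality, $\mathbb E\log\rho(F,Y)\le\mathbb E\log\rho^*$.

Given $\mathbf C$ the model is Gaussian, and the conditional mean of $\log\rho^*$ is its mutual information. By concavity of $\log\det$, with $b=\max(1,\|\mathbb EC^{-1}\|)$,
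$$\sum_{j\le n}\mathbb E[D_j+G_j]\le\mathbb E\log\det\big(\mathbf I+K_n^{1/2}\mathbf C^{-1}K_n^{1/2}\big)\le\log\det(\mathbf I+bK_n)\le b\,\mathcal I_n .\tag{8}$$

Finally, $V_j$ is independent of $(u_j,S_j)$, so Lemma 4.2 applies conditionally. With (7) and (8),
$$c_0L_n\le\sum_{j\le n}\mathbb E[D_j+BG_j]\le(b+2B)\,\mathcal I_n .$$
None of the constants depends on the system. ∎

## 5 Lower bounds

In this section $\tau$ is any kernel in Assumption 3.τ and $\pi=\pi_{\varepsilon,\lambda,r}$. The state is scalar and $H_j=\mathbf e$ is a fixed coordinate vector. We write $x_j=X_j-m_j^f$ and $P_j=P^f_j$, and let $\psi_j$ now denote the component of $\psi(\nu_j;S_j)$ along $\mathbf e$. Then (1) reads
$$P^a_j=\frac{P_j}{1+P_j\tau_j},\qquad X_j-m_j^a=x_j-P_j^a\psi_j .\tag{9}$$

Let $\bar T(x,P)$, $\bar\Psi(x,P)$ and $s^2(x,P)$ be the conditional means of $\tau_j$, $\psi_j$ and $\psi_j^2$ given $(x_j,P_j)=(x,P)$. The noise density is a finite Gaussian mixture, and $\|\psi(\nu;S)\|\le2\|\nu\|+\sup\|\nabla\tau\|$. Hence these functions and $\partial_x\bar\Psi$ are continuous on $\mathbb R\times[0,\infty)$, and each conditional moment of $\psi_j$ is bounded for bounded $x$. By symmetry, $\bar\Psi(0,P)=0$.

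### 5.1 Underestimated observation noise

**Theorem 5.1 (Loss of coverage and accuracy).** *Let $\tau$ satisfy Assumption 3.τ, and suppose that $\mu_i\le0$ under $\pi_{\varepsilon,\lambda,r}$ for some $i$. For $h>0$, consider the time-invariant scalar system*
$$A=1+h,\qquad Q=h^3,\qquad H=\mathbf e_i,\qquad P_0^a=h .$$
*Then, for every $\kappa>0$,*
$$\lim_{h\to0}\,\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbb P\Big(|X_j-m_j^f|\le\kappa\sqrt{P_j^f}\Big)=0,\qquad\text{and}\qquad\lim_{h\to0}\,\liminf_{n\to\infty}\frac{L_n}{\mathcal I_n}=\infty .$$

Each of these systems satisfies the uniform observability Assumption 5.O of [15].

We use the diffusion approximation theorem for Markov chains [8, Chapter 8, Theorem 7.1], in the following form. Let $Z^h$ be time-homogeneous Markov chains on subsets of $\mathbb R^2$ with converging starting points. Consider a stochastic differential equation with continuous coefficients whose solutions exist for all time and are unique in law. Suppose that, uniformly on bounded sets, $h^{-1}$ times the first and second conditional moments of an increment converge to its drift and diffusion matrix, and $h^{-1}$ times the fourth moment tends to zero. Then $Z^h_{\lfloor t/h\rfloor}$ converges weakly to the solution.

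*Proof.* Let $h\le\frac14$.

*Step 1: bounds on the covariance.* Since $\tau_j\le2$, induction in (9) gives $P_j\ge h$ and $P_j^a\ge h/(1+2h)$. Consequently $P_{j+1}=(1+h)^2P_j^a+h^3\le(1+3h)P_j^a$, and likewise $P_1\le(1+3h)h$. Taking logarithms and telescoping,
$$\sum_{j\le n}\log(1+P_j\tau_j)\le3h(n+1).\tag{10}$$
The same bound for $\tau\equiv1$ shows that $\mathcal I_n\le3h(n+1)$.

If $|x_j|\le\kappa\sqrt{P_j}$, the standardised innovation has norm at most $\kappa+\|V_j\|$. Then $\tau_j\ge c_\kappa>0$ with conditional probability at least $\frac12$. For $\bar p>1$, (10) therefore gives
$$\limsup_{h\to0}\,\limsup_{n\to\infty}\frac1n\sum_{j\le n}\mathbb P\big(|x_j|\le\kappa\sqrt{P_j},\ P_j>\bar ph\big)\le\lim_{h\to0}\frac{6h}{\log(1+c_\kappa\bar ph)}=\frac{6}{c_\kappa\bar p}.\tag{11}$$
It remains to bound the frequency of visits of the Markov chain $(\xi_j,p_j)=(x_j/\sqrt h,\,P_j/h)$ to the compact set
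$$\mathcal K=\{|\xi|\le\kappa\sqrt{\bar p},\ 1\le p\le\bar p\}.$$

*Step 2: the diffusion limit.* On bounded sets, (9) gives the increments
$$\Delta p=h(2p-p^2\tau_j)+O(h^2),\qquad\Delta\xi=h\xi-\sqrt h\,p\,\psi_j+hW_{j+1}+O(h^{3/2}|\psi_j|).$$
Put $T=T(0)$, $\gamma=\partial_i\Psi_i(0)$ and $s=s(0,0)$. Then $\bar\Psi(\sqrt h\,\xi,hp)=\sqrt h\,\xi\,(\gamma+o(1))$ uniformly on bounded sets, and the fourth moments of the increments are $O(h^2)$. The limit equation is
$$dp=(2p-Tp^2)\,dt,\qquad d\xi=(1-\gamma p)\,\xi\,dt+s\,p\,dB_t,$$
with $B_t$ a Brownian motion. As $0<T\le2$, the solution $p_t$ is bounded and stays in $[1,\infty)$. To apply the cited theorem, extend the coefficients to $p<1$ by their values at $p=1$.

We have $s>0$, since otherwise $\partial_i\tau=z_i\tau$ everywhere and $\tau$ would be unbounded. The hypothesis $2\gamma\le T$ gives $2(1-\gamma p_t)\ge\frac{d}{dt}\log p_t$. Thus, from any starting point in $\mathcal K$, the variable $\xi_t$ is Gaussian with variance
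$$s^2\int_0^tp_v^2\exp\Big(2\int_v^t(1-\gamma p_w)\,dw\Big)\,dv\ \ge\ s^2\int_0^tp_v\,p_t\,dv\ \ge\ s^2t .$$
The limit process is therefore in $\mathcal K$ at time $t$ with probability at most $\kappa\sqrt{\bar p}/(s\sqrt t)$.

*Step 3: long-run frequencies.* Fix $t>0$. We claim that
$$\limsup_{h\to0}\,\sup_{z\in\mathcal K}\ h\sum_{0\le j<t/h}\mathbb P_z\big((\xi_j,p_j)\in\mathcal K\big)\le\int_0^t\frac{\kappa\sqrt{\bar p}}{s\sqrt v}\,dv=\frac{2\kappa\sqrt{\bar p\,t}}{s},$$
where $\mathbb P_z$ is the law of the chain started at $z$. To see this, pass to a convergent subsequence of nearly maximising starting points. Then apply the portmanteau theorem to the closed set $\mathcal K$ at each time $v$, and the reverse Fatou lemma in $v$.

Split time into blocks of $\lceil t/h\rceil$ steps, and use the strong Markov property at the first visit to $\mathcal K$ in each block. The long-run expected frequency of visits is at most $2\kappa\sqrt{\bar p}/(s\sqrt t)+o(1)$ as $h\to0$. Let $t\to\infty$, add (11), and let $\bar p\to\infty$. This proves the first claim.

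Outside the coverage event we have $x_j^2>\kappa^2h$. Hence $\liminf_nL_n/n\ge\kappa^2h\,(1-o(1))$ as $h\to0$. Since $\mathcal I_n\le3h(n+1)$ and $\kappa$ is arbitrary, the second claim follows. ∎

### 5.2 Rare contamination

The second lower bound uses a mechanism that acts far from the truth. Suppose the error is as large as a typical outlier. Clean observations are then nearly ignored, while some outliers fall near the forecast by chance and receive full weight. The filter keeps gaining precision although its mean hardly moves.

**Assumption 4.D (Decay of order $r$).** The function $\|z\|^r\tau(z)$ is bounded. In addition, either it tends to zero at infinity, or $\tau$ is a non-increasing function of $\|z\|$.

For $r=1$, this covers every radially non-increasing kernel of bounded influence. It also covers every kernel with the decay required in Assumption 4.$k$ of [15].

**Lemma 5.2 (Precision without correction).** *Let $\tau$ satisfy Assumptions 3.τ and 4.D. Fix $\varepsilon\in(0,1]$, and let $\mathbf e=\mathbf e_1$ and $\sigma=\sqrt\lambda$. Then*
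$$\lim_{\sigma\to\infty}\ \frac{\sup_{x\in[\sigma/2,3\sigma]}|\bar\Psi(x,0)|}{\sigma\,\inf_{x\in[\sigma/2,3\sigma]}\bar T(x,0)}=0 .$$

*Proof.* All estimates are uniform in $x\in[\sigma/2,3\sigma]$. Split $z=(z',z'')\in\mathbb R^r\times\mathbb R^{d-r}$ and let $\mathcal B_\sigma=\{\|z'\|\le\sigma,\ \|z''\|\le1\}$. The density $n(z;x\mathbf e,C_\lambda)$ is at least $c\sigma^{-r}$ on $\mathcal B_\sigma$. Hence
$$\bar T(x,0)\ge c\,\varepsilon\,\sigma^{-r}\int_{\mathcal B_\sigma}\tau(z)\,dz .\tag{12}$$

Let $\Xi(a)=\sup_{\|z\|\ge a}\|z\|^r\tau(z)$ and $\nu=x\mathbf e+V$. For either mixture component, with $\lambda_1\in\{1,\lambda\}$ the variance of $V_1$, integration by parts gives
$$\mathbb E\,\psi_1(\nu;0)=\mathbb E[\tau(\nu)\nu_1]-\lambda_1^{-1}\,\mathbb E[\tau(\nu)V_1],$$
where the subscript on $\psi$, $\nu$ and $V$ denotes the first coordinate.

For the clean component, $\|\nu\|\ge\sigma/4$ outside an event of probability at most $2e^{-\sigma^2/32}$. By the Cauchy–Schwarz inequality, this event contributes $O(\sigma^{-r})$. The right-hand side is thus $O\big(\sigma^{1-r}\,\Xi(\sigma/4)+\sigma^{-r}\big)$.

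For the inflated component, $\|\nu\|\ge\sigma\|\zeta\|$ with $\zeta=\nu'/\sigma\in\mathbb R^r$. The density of $\zeta$ is at most a constant times $e^{-\|\zeta\|^2/4}$, and $\|\zeta\|^{1-r}$ is locally integrable on $\mathbb R^r$. The first term is bounded in absolute value by
$$\sigma^{1-r}\,\mathbb E\big[\Xi(\sigma\|\zeta\|)\,\|\zeta\|^{1-r}\big].$$
The second term is $O(\sigma^{-r})$, because $\tau(z)\le c\|z\|^{1-r}$ and $|V_1|/\lambda\le(\|\zeta\|+3)/\sigma$.

In all cases, therefore, $\sup_x|\bar\Psi(x,0)|=O(\sigma^{1-r})$. If $\Xi(a)\to0$, dominated convergence improves this to $o(\sigma^{1-r})$, and (12) proves the lemma.

Otherwise $\tau$ is radially non-increasing, and there are radii $a_m\ge2$ with $a_{m+1}\ge2a_m$ such that $\tau\ge c\,a_m^{-r}$ on the ball of radius $a_m$. Each of the disjoint sets $\{a_m/4<\|z'\|\le a_m/2,\ \|z''\|\le1\}$ then contributes a fixed positive amount to the integral of $\tau$. So $\int_{\mathcal B_\sigma}\tau\to\infty$, and (12) again proves the lemma. ∎

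**Theorem 5.3 (Almost linear error under rare contamination).** *Let $\tau$ satisfy Assumptions 3.τ and 4.D, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For every sufficiently large $\lambda$, there are $c>0$ and a scalar system with $H_j=\mathbf e_1$, $Q_j=0$ and deterministic $A_j\in\{\frac23,1,\frac43\}$ such that, under $\pi_{\varepsilon,\lambda,r}$ and for all large $n$,*
$$L_n\ge c\,n^{1-\delta}\qquad\text{and}\qquad\mathcal I_n\le\log(1+n^3).$$

*Proof.* Fix an integer $g$ with $g^\delta\ge4$. By Lemma 5.2 and continuity, for every large $\sigma=\sqrt\lambda\ge2$ there are $T_0,s_0>0$ and $\bar P\in(0,1]$ such that
$$\bar T\ge T_0,\qquad|\bar\Psi|\le\frac{\sigma T_0}{32g},\qquad s\le s_0\qquad\text{on }[\sigma/2,3\sigma]\times[0,\bar P].\tag{13}$$

Divide time into epochs $k=0,1,\dots$ of lengths $N_k=Ng^{k+1}$, and set $J_k^*=T_0N_k/(4g)$. The integer $N$ is chosen below, and is at least so large that $1/J_0^*\le\bar P$. Let $P_0^a=1/J_0^*$. Let $A_j=1$ except at the first step of each epoch $k\ge1$.

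Within epoch $k$, let $(x_0,J_0)$ be the forecast error and precision at its first step, and let $(x_l,J_l)$ be their values after $l$ analysis steps. By (9),
$$J_l=J_{l-1}+\tau_l,\qquad x_l=x_{l-1}-\psi_l/J_l .$$
We say that the epoch *starts well* if $x_0\in[\sigma,2\sigma]$ and $J_0\ge J_k^*$. We say that it *succeeds* if, in addition,
$$\max_{l\le N_k}|x_l-x_0|\le\sigma/4\qquad\text{and}\qquad J_{N_k}\ge T_0N_k/2 .$$

*Step 1: an epoch that starts well succeeds with probability at least $\frac12$.* Let $\theta$ be the first $l$ with $|x_l-x_0|>\sigma/4$, capped at $N_k$. Since $J_l$ increases, (13) applies at every step $l\le\theta$. With $\mathbb E_{l-1}$ the conditional expectation given the past,
$$x_l-x_{l-1}=-\frac{\mathbb E_{l-1}\psi_l}{J_{l-1}}-\frac{\psi_l-\mathbb E_{l-1}\psi_l}{J_{l-1}}+\frac{\tau_l\psi_l}{J_{l-1}J_l}.$$
We sum each of the three terms up to $\theta$.

- The first has absolute sum at most $N_k\sigma T_0/(32gJ_k^*)=\sigma/8$.
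- The second gives a martingale with variance at most $s_0^2N_k/(J_k^*)^2$.
- The third has expected absolute sum at most $2s_0N_k/(J_k^*)^2$.

Moreover, $J_\theta\ge T_0\theta+\sum_{l\le\theta}(\tau_l-\mathbb E_{l-1}\tau_l)$, and this martingale has variance at most $N_k$.

We have $N_k/(J_k^*)^2=O(1/N)$ uniformly in $k$. By the inequalities of Doob and Markov, $\max_{l\le\theta}|x_l-x_0|\le\sigma/4$ with probability $1-O(1/N)$, and then $\theta=N_k$. By Chebyshev's inequality, the last martingale is at least $-T_0N_k/2$ with probability $1-O(1/N)$. Fix $N$ so large that the total failure probability is at most $\frac12$ for every $k$.

*Step 2: choice of the dynamics.* Let $\alpha_k$ be the probability that epoch $k$ starts well. Then $\alpha_0>0$, because the initial error is Gaussian with variance $P_0^a$.

Suppose the system has been defined up to the end of epoch $k$. With probability at least $\alpha_k/2$ that epoch succeeds, and its final error then lies in $[3\sigma/4,3\sigma/2]\cup[3\sigma/2,9\sigma/4]$. One of these two intervals carries at least half of this probability. Choose the next coefficient to be $A=\frac43$ if the first one does, and $A=\frac23$ otherwise. This choice depends only on probabilities, so it is deterministic.

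The chosen interval is mapped into $[\sigma,2\sigma]$. After a success, the new precision is at least
$$\tfrac9{16}\cdot\tfrac12T_0N_k\ge\tfrac14T_0N_k=J^*_{k+1}.$$
Hence $\alpha_{k+1}\ge\alpha_k/4$, and so $\alpha_k\ge\alpha_04^{-k}\ge\alpha_0N_k^{-\delta}$.

*Step 3: error and information gain.* Let $k$ be the last epoch completed by time $n$, so that $n\le2gN_k$. Throughout a successful epoch the error exceeds one. Therefore
$$L_n\ge\tfrac12\alpha_kN_k\ge\tfrac12\alpha_0\big(n/(2g)\big)^{1-\delta}.$$
For $j$ in epoch $k$ we have $A_j\cdots A_1\le(4/3)^k\le j$. Thus
$$\mathcal I_n=\log\Big(1+P_0^a\sum_{j\le n}(A_j\cdots A_1)^2\Big)\le\log(1+n^3).\qquad∎$$

On the same data, the regular Kalman filter has $L_n=O(\log n)$ by Section 2. The choice $Q_j=0$ is not needed for the failure of accuracy. For fixed $n$, both $L_n$ and $\mathcal I_n$ are continuous in a constant $Q\ge0$. So $L_n/\mathcal I_n$ is also unbounded over these systems with $Q>0$, each of which satisfies Assumption 5.O of [15].

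## 6 Critical exponents and tuning

**Theorem 6.1 (Trichotomy for power kernels).** *Let $\tau=\tau^{(\beta)}$ with $0<\beta\le2$ and $q>0$, and let $1\le r\le d$.*

1. *If $\beta\le r/2$, the DSM KF is accurate under $\pi_{\varepsilon,\lambda,r}$ for all $\varepsilon\in[0,1]$ and $\lambda\ge1$.*
2. *If $r/2<\beta<r$, there are $0<\varepsilon_0\le\varepsilon_1<1$ such that it is accurate for all $\lambda$ when $\varepsilon<\varepsilon_0$, and inaccurate for some $\lambda$ when $\varepsilon\ge\varepsilon_1$.*
3. *If $\beta\ge r$, then for every $\varepsilon>0$ it is inaccurate for all sufficiently large $\lambda$.*

*Proof.* The positive statements follow from Proposition 3.1 and Theorem 4.1. The negative statement in 2 follows from Proposition 3.2 and Theorem 5.1. Statement 3 follows from Theorem 5.3. ∎

The case $r=1$ gives a square-root law. The kernel $\tau^{(1/2)}$, whose influence $\|z\|\tau(z)$ grows like $\|z\|^{1/2}$, is accurate under every law in Assumption 2.N. By Proposition 3.2 and Theorem 5.1, no kernel in Assumption 3.τ with influence $o(\|z\|^{1/2})$ has this property.

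For the IMQ kernel and the isotropic contamination of [15], the theorem reads as follows, whatever the value of $q$.

| Observation dimension | Accurate for all $\lambda$? |
|---|---|
| $d=1,2$ | for no $\varepsilon>0$ |
| $d=3$ | for small $\varepsilon$, but not for $\varepsilon$ near one |
| $d\ge4$ | for every $\varepsilon\in[0,1]$ |

For purely Gaussian isotropic noise, the sufficient and the necessary conditions coincide.

**Proposition 6.2 (Exact tolerable variance).** *Let $\tau=\tau^{(\beta)}$ with $d/2<\beta\le2$ and $q>0$. There is $\lambda^*\in(2,\infty)$ such that, for $\lambda\ge1$, the DSM KF is accurate under $\mathcal N(0,\lambda\mathbf I)$ if and only if $\lambda<\lambda^*$. It is the unique zero in $[1,\infty)$ of*
$$\mu(\lambda)=\int_0^\infty\frac{1-(\lambda-2)t}{(1+\lambda t)^{1+d/2}}\,\omega(t)\,dt .$$
*For $\lambda\ge\lambda^*$, both conclusions of Theorem 5.1 hold. For the IMQ kernel with $d=q^2=1$, one has $\lambda^*<4$.*

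*Proof.* By (2), every local margin equals $\mu(\lambda)$. For $\lambda\le2$ we have $\mu(\lambda)>0$, and the margin is positive by Proposition 3.1.

Let $\lambda>2$. The integrand changes sign once, from positive to negative, at $t_0=1/(\lambda-2)$, and $\phi_u/\phi_0$ is non-increasing. Hence (2) gives
$$\mathcal M(u)\ge\|u\|^2\,\frac{\phi_u(t_0)}{\phi_0(t_0)}\,\mu(\lambda).$$
By Theorems 4.1 and 5.1, the filter is accurate if and only if $\mu(\lambda)>0$.

Substituting $y=(\lambda-2)t$ shows that $\mu(\lambda)$ has the sign of $\int_0^\infty(1-y)\,y^{\beta/2-1}\chi_\lambda(y)\,dy$, where
$$\chi_\lambda(y)=\Big(1+\frac{\lambda y}{\lambda-2}\Big)^{-1-d/2}\exp\Big(-\frac{q^2y}{2(\lambda-2)}\Big).$$
For $\lambda'>\lambda$, the ratio $\chi_{\lambda'}/\chi_\lambda$ is strictly increasing. Comparing it with its value at $y=1$ shows that $\mu(\lambda)\le0$ implies $\mu(\lambda')<0$. By Proposition 3.2, the continuous function $\mu$ takes a negative value. It therefore has a unique zero $\lambda^*>2$, where its sign changes.

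For $\beta=2$ and $d=q^2=1$, substitute $y=1+4t$ and integrate by parts. This shows that $\mu(4)$ has the sign of
$$\int_1^\infty(3-y)\,y^{-3/2}e^{-(y-1)/8}\,dy=6-7\,e^{1/8}\int_{1/2}^\infty e^{-z^2/2}\,dz=6-7\cdot0.876\ldots<0 .\qquad∎$$

Numerically, $\lambda^*\approx3.86$ in the last case. Thus, for scalar observations and default tuning, Gaussian noise with twice the assumed standard deviation already produces the loss of coverage in Theorem 5.1.

## 7 Discussion

**The observation shift.** The experiments in [15] leave the effect of the shift undecided. In (2) it contributes the term $2t$. This term makes the margin positive whenever $\|C\|\le2$, for every $q>0$. In particular, under well-specified noise, accuracy in the sense of Definition 2.1 needs no lower bound on $q^2$ of the kind suggested in [15, Section 7].

**Related filters.** The lower bounds carry over to several variants.

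- For WoLF [9], one has $\tau(\nu;S)=\tau(\nu)$ and $\psi=\tau\nu$. Lemma 5.2 then has one term fewer to estimate, and the proof of Theorem 5.3 is unchanged.
- The purely temporal filter of [11], with hyperparameters held fixed, is the case $d=q^2=1$ with $\tau=\frac12\tau^{(2)}$. Halving $\tau$ halves the margin, so Theorem 5.1 applies at the same $\lambda^*$.
- For a scalar state and $Q=0$, the DSM square root filter of [15] without inflation reproduces (9) for every ensemble size of at least two, if the initial moments match. Theorem 5.3 therefore applies to it.
- The blockwise filter of [15] reduces to the DSM KF of one block when $H$ is supported in that block. With IMQ weights, a block of size one or two thus forfeits the guarantee available for $d\ge4$.

**Scope of the results.** Accuracy fixes the noise law and is uniform over systems. Bounded influence fixes the system and is uniform over the size of an outlier. The constant in Theorem 4.1 depends on the noise law, as does that of the Kalman filter, so our results are compatible with the benefits reported in [15] for fixed systems.

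The upper bound concerns the truncated error in observation space and requires finite noise variance. Theorem 5.1 describes typical long-run behaviour. Theorem 5.3 is a bound in expectation that is driven by a rare event, and its constant is very small. Neither lower bound covers filters that update the covariance by a different rule, such as that of Masreliez [13].

## 8 Conclusion

Under Gaussian scale contamination of $r$ observation components, the accuracy of the DSM KF with a power kernel changes at the decay exponents $r/2$ and $r$. Up to the first, the filter obeys the same information gain bound as the Kalman filter, up to a constant, on all linear Gaussian systems. From the second on, arbitrarily rare contamination of large degree destroys this guarantee. The same failure occurs for every smooth, radially non-increasing kernel of bounded influence.

We have not determined the critical frequency in the intermediate range $r/2<\beta<r$. It is also open whether a margin that is negative only away from the origin always implies inaccuracy.
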